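\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{times}
\usepackage[margin=25mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Met}{\mathcal{M}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\dfn}{\triangleq}
\newcommand{\cle}{\preceq}
\newcommand{\cge}{\succeq}
\newcommand{\tb}{\bar\tau}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Generically Exact Delay-independent Bounds for Stable Switching
  Systems with Delayed-state-dependent Perturbations}
\author{Claude}
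\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider a linear system that is exponentially stable under
  arbitrary switching, with perturbations bounded componentwise by
  continuous monotone functions of the recent peak values of the state.
  Haimovich and Seron obtained transient and ultimate bounds when the
  subsystems are dominated, in suitable coordinates, by one Hurwitz
  Metzler matrix. We remove this hypothesis and replace their
  comparison map by the exact gain map of the system. If this map
  strictly decreases some vector, its iterates bound the solutions that
  start in an associated region. The transient bounds are exact in the
  limit of large delay. The ultimate bound is the smallest one valid for
  all delays, except for at most countably many scalings of the
  perturbation bound. It is approached by periodic solutions, and the
  delay that our construction requires is optimal to leading order in
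  the worst case, in every dimension $n\ge2$. For affine perturbation
  bounds, the ultimate bound is global and no scaling is exceptional.
  If their constant terms are positive, our condition is necessary and
  sufficient for a delay-independent global ultimate bound to exist.
  Explicit linear programs approximate the bounds from above to any
  accuracy. In the example of Haimovich and Seron, the global bound
  $(1.96,1.82,2.51)$ is reduced to $(1.02,0.41,1.29)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A switching system is a finite family of subsystems among which an
unknown signal selects the active one \cite{Lib}. Under persistent
perturbations its state need not converge, and one asks instead how
large each state component can remain in the long run. This paper
addresses that question for linear subsystems and for perturbations
whose size depends, possibly nonlinearly, on the state over a past
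interval of length $\tb$.

The componentwise method introduced in \cite{KHS} and extended to
switching systems in \cite{HS10} answers the question by comparison with
a positive linear system. Haimovich and Seron \cite{HS13} developed it
for delayed-state-dependent perturbations. Their main theorem, recalled
below as Theorem~\ref{thm:HS}, requires a complex change of coordinates
after which one Hurwitz Metzler matrix dominates all subsystems. The
resulting bounds do not depend on $\tb$. They do depend on the
coordinates, which are sought by nonconvex optimization, and their
distance from the true bounds is not estimated.

Later comparison results retain a structural restriction. The bounds of
Nam, Pathirana and Trinh \cite{NPT} are the smallest possible for
positive, non-switching delay systems. Son and Ngoc \cite{SN} allow a
different Metzler matrix for each subsystem, provided that these
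matrices share a positive vector of decrease. Their stability condition
is sufficient only. Without such structure, exact results are available
when the perturbation does not depend on the state. In particular, the
minimal invariant set of a switching affine system is identified in
\cite{NBSN,DEJ}, and peak gains of switched systems are studied in
\cite{LA,Nag}. For time-invariant plants and norm-bounded causal
perturbations with unrestricted memory, necessary and sufficient
robustness conditions are given by $\ell_1$ theory \cite{DO,KP}.
Nonlinear small-gain theorems \cite{Teel,DRW,Mir} cover much wider
classes. Their tightness, however, refers to the existence of some
system with the prescribed gains, rather than to the system at hand. We
are not aware of a result that identifies the smallest bound in the
setting of \cite{HS13}.

This paper makes three contributions. First, we derive transient and
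ultimate bounds from a gain map $G$, assuming only exponential stability
of the nominal switching system, continuous monotone perturbation
bounds, and a vector $\beta$ with $G(\beta)\prec\beta$. These hypotheses
hold whenever those of \cite{HS13} do, and the bounds are never larger.
Second, and mainly, we prove matching lower bounds for the given system.
For large $\tb$, the true ultimate bound lies between ours and the one
computed after reducing the perturbation bound by a fraction of order
$e^{-\lambda\tb/n}$, where $\lambda$ is the nominal decay rate and $n$
the state dimension. Our bound is therefore the smallest
delay-independent one for all but countably many scalings of the
perturbation bound, and for all admissible scalings in the affine case.
An example shows that neither the exceptional scalings nor the factor
$n$ in our delay threshold can be removed. Third, we show that explicit
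linear programs approximate the bounds to any accuracy.

Several ingredients are borrowed. The iteration of a monotone map comes
from \cite{KHS,HS13}, and the upper bounds follow a small-gain argument.
The invariance and attractivity of reachable sets are as in \cite{DEJ}.
Exciting several channels one after another is the idea behind the
necessity proof in \cite{KP}; here it must be sustained forever with a
finite memory, under switching and with nonlinear bounds. The linear
programs combine rectangular polyhedral certificates \cite{MP,BM} with
semi-Lagrangian discretization \cite{FF}.

Section~\ref{sec:problem} states the problem and defines $G$.
Section~\ref{sec:main} presents the results, Section~\ref{sec:examples}
applies them to two systems, and Section~\ref{sec:conc} concludes. The
proofs are collected in the appendix.

\textbf{Notation.} $\R_{+0}$ is the set of nonnegative reals. Absolute
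values, maxima, suprema, limits and the inequalities $\cle$, $\prec$ are
taken entry by entry. A map $f$ is \emph{monotone} if $x\cle y$ implies
$f(x)\cle f(y)$; such maps are called CNI in \cite{HS13}. A prime denotes
transposition, $e_j$ is the $j$-th unit vector and $\one$ is a vector of
ones. We write $\|\cdot\|$ for the maximum norm and its induced matrix
norm, and use it for all distances, while $\|\cdot\|_1$ is the sum of the
magnitudes of the entries of a vector. For a nonzero $v\cge0$, $\chi(v)$
is the largest entry of $v$ divided by its smallest nonzero entry. For a
square matrix $B$, the Metzler matrix $\Met(B)$ has diagonal entries
$\mathrm{Re}\,B_{jj}$ and off-diagonal entries $|B_{jl}|$.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Problem statement}

As in \cite{HS13}, the system is
\begin{align}
  \label{eq:sys}
  \dot x(t)&=A_{\sigma(t)}x(t)+H_{\sigma(t)}w(t),\\
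  \label{eq:pert}
  |w(t)|&\cle\delta_{\sigma(t)}(\theta(t)),\qquad
  \theta(t)\dfn\max_{t-\tb\le s\le t}|x(s)|.
\end{align}
Here $\tb\ge0$ and, for $i=1,\dots,N$, $A_i\in\R^{n\times n}$,
$H_i\in\R^{n\times k_i}$, and $\delta_i:\R^n_{+0}\to\R^{k_i}_{+0}$ is
continuous and monotone. The signal $\sigma$ is right-continuous, with
finitely many switches on bounded intervals, and $w$ is measurable. A
\emph{solution} is a continuous $x:[-\tb,\infty)\to\R^n$, locally
absolutely continuous on $[0,\infty)$, that satisfies
\eqref{eq:sys}--\eqref{eq:pert} for almost all $t\ge0$ and some
$(\sigma,w)$.

We seek the smallest bounds that hold for every $\tb$. Minimality always
refers to the whole class of perturbations \eqref{eq:pert}. Let
$\Phi_\sigma(t,s)$ be the transition matrix of $\dot x=A_\sigma x$.

\begin{ass}
  \label{ass}
  There are $C\ge1$ and $\lambda>0$ such that
  $\|\Phi_\sigma(t,s)\|\le Ce^{-\lambda(t-s)}$ for all $\sigma$ and
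  $t\ge s\ge0$.
\end{ass}

\begin{rem}
  Assumption~\ref{ass} is necessary for a finite global ultimate bound.
  Indeed, $w=0$ is admissible and the corresponding solutions can be
  scaled, so they must all tend to zero. This property is equivalent to
  Assumption~\ref{ass} \cite[Theorem~2.4]{Lib}.
\end{rem}

\subsection{Definitions and properties}

Let $d=(d_1,\dots,d_N)$ with $d_i\in\R^{k_i}_{+0}$. A
\emph{$d$-trajectory} is a trajectory of \eqref{eq:sys} for which
\eqref{eq:pert} is replaced by the constant bound
$|w(t)|\cle d_{\sigma(t)}$. We write $\delta=(\delta_1,\dots,\delta_N)$.

\begin{defn}[Gain map]
  Let $\Rs(d)$ be the closure of the set of points reached by
  $d$-trajectories from the origin, and set
  \[
    \Gamma(d)\dfn\sup_{x\in\Rs(d)}|x|,\qquad
    \Xs(\theta)\dfn\Rs(\delta(\theta)),\qquad
    G(\theta)\dfn\Gamma(\delta(\theta)).
  \]
\end{defn}

Variation of constants, with the worst sign for each entry of $w$, gives
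\begin{equation}
  \label{eq:Gamma}
  \Gamma_j(d)=\sup_{\sigma,\,T\ge0}\int_0^T
  |e_j'\Phi_\sigma(T,s)H_{\sigma(s)}|\,d_{\sigma(s)}\,ds .
\end{equation}

\begin{lem}
  \label{lem:R}
  Let Assumption~\ref{ass} hold and put $L\dfn C\max_i\|H_i\|/\lambda$.
  \begin{enumerate}[a)]
  \item $\Rs(d)$ is compact, symmetric and contains $0$, and
    $\|\Gamma(d)\|\le L\|d\|$. Both $\Rs$ and $\Gamma$ are monotone and
    positively homogeneous, and $\Gamma$ is subadditive.
  \item Every $d$-trajectory satisfies
    $\dist(x(t),\Rs(d))\le Ce^{-\lambda t}\dist(x(0),\Rs(d))$.
  \item The Hausdorff distance between $\Rs(d)$ and $\Rs(\tilde d)$ is at
    most $L\|d-\tilde d\|$. Hence $\Xs$ and $G$ are continuous.
  \item Let $y\in\Rs(d)$, $T>0$ and $r>0$ with $r\ge\|\Gamma(d)\|$. There
    is a pair $(\sigma,w)$ on $[0,T)$, with $|w|\cle d_\sigma$, such that
    $\|x(T)-y\|\le3Ce^{-\lambda T}r$ whenever $\|x(0)\|\le r$.
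  \end{enumerate}
\end{lem}

\section{Main Results}
\label{sec:main}

Section~\ref{sec:prev} recalls the theorem to be improved.
Section~\ref{sec:upper} gives the new bounds and
Section~\ref{sec:exact} establishes their exactness. Affine perturbation
bounds are treated in Section~\ref{sec:affine} and computation in
Section~\ref{sec:lp}.

\subsection{Previous results: Metzler comparison}
\label{sec:prev}

\begin{theorem}[Theorem~4 in the arXiv version of \cite{HS13}]
  \label{thm:HS}
  Let $V\in\C^{n\times n}$ be invertible and such that
  $\Lambda\dfn\max_i\Met(V^{-1}A_iV)$ is Hurwitz. Let
  $\psi:\R^n_{+0}\to\R^n_{+0}$ be continuous and monotone, with
  $|V^{-1}H_iw|\cle\psi(z)$ for all $i$, $z$ and $|w|\cle\delta_i(|V|z)$.
  Put $T_V(z)\dfn-\Lambda^{-1}\psi(z)$, and let $\zeta,\gamma\cge0$
  satisfy
  \[
    \zeta_\gamma\dfn
    -\Lambda^{-1}[\psi(\zeta)+\max\{-\Lambda\gamma,0\}]\prec\zeta .
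  \]
  If a solution has $|V^{-1}x|\cle T_V(\zeta)+\gamma$ on $[-\tb,0]$, then
  $|V^{-1}x(t)|\cle\zeta$ for all $t$, and
  \[
    \limsup_{t\to\infty}|V^{-1}x(t)|\cle
    b_V\dfn\lim_{k\to\infty}T_V^k(\zeta).
  \]
\end{theorem}

\subsection{Nonlinear perturbation bounds}
\label{sec:upper}

Suppose that $G(\beta)\prec\beta$. Let $\Omega(\beta)$ consist of the
points $x_0$ for which the supremum of $|x(t)|$, over all $t\ge0$ and all
$\delta(\beta)$-trajectories from $x_0$, is $\prec\beta$. By
Lemma~\ref{lem:R}b),
\begin{equation}
  \label{eq:Omega}
  C\,\dist(x_0,\Xs(\beta))<\min_j[\beta-G(\beta)]_j
  \quad\Longrightarrow\quad x_0\in\Omega(\beta).
\end{equation}
Let $\Sol(\tb)$ be the set of solutions with $|x|\cle\beta$ on $[-\tb,0]$
and $x(0)\in\Omega(\beta)$.

\begin{theorem}
  \label{thm:upper}
  Let Assumption~\ref{ass} hold and let $\beta\in\R^n_{+0}$ satisfy
  $G(\beta)\prec\beta$.
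  \begin{enumerate}[(a)]
  \item The sequence $G^k(\beta)$ is nonincreasing. Its limit $b$ is a
    fixed point of $G$, and is the largest $\theta\cge0$ with
    $\theta\cle\beta$ and $\theta\cle G(\theta)$.
  \item Transient bounds. Every $x\in\Sol(\tb)$ is a
    $\delta(\beta)$-trajectory, with $|x(t)|\prec\beta$ for $t\ge0$. For
    every integer $k\ge1$ and $\epsilon>0$ there is $T$, independent of
    $\tb$ and $x$, such that for all $t\ge(k-1)\tb+T$,
    \[
      \dist\big(x(t),\Xs(G^{k-1}(\beta))\big)\le\epsilon,
      \qquad |x(t)|\cle G^k(\beta)+\epsilon\one .
    \]
  \item Ultimate bounds. Every $x\in\Sol(\tb)$ satisfies
    $\dist(x(t),\Xs(b))\to0$ and $\limsup_{t\to\infty}|x(t)|\cle b$.
  \item Invariance. If $\delta$ is Lipschitz near $b$, every solution
    with $|x|\cle b$ on $[-\tb,0]$ and $x(0)\in\Xs(b)$ remains in $\Xs(b)$
    for all $t\ge0$.
  \end{enumerate}
\end{theorem}

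\begin{cor}[Comparison]
  \label{cor:comp}
  Under the hypotheses of Theorem~\ref{thm:HS}, those of
  Theorem~\ref{thm:upper} hold with $\beta=|V|\zeta$. The solutions
  considered in Theorem~\ref{thm:HS} belong to $\Sol(\tb)$ and satisfy
  $|V^{-1}x(t)|\cle\zeta_\gamma$. Moreover,
  \[
    G^k(\beta)\cle|V|T_V^k(\zeta),\qquad b\cle|V|b_V,\qquad
    \Xs(b)\subset\{x:|V^{-1}x|\cle b_V\}.
  \]
\end{cor}

Thus Theorem~\ref{thm:upper} recovers Theorem~\ref{thm:HS} for every
choice of $V$. Section~\ref{sec:rot} gives a system to which it applies
although no suitable $V$ exists.

\subsection{Exactness of the bounds}
\label{sec:exact}

The true ultimate bound for the delay $\tb$ is
\[
  u(\tb)\dfn\sup_{x\in\Sol(\tb)}\ \limsup_{t\to\infty}|x(t)| .
\]
For $0<\kappa\le1$, the perturbation bound $\kappa\delta$ has gain map
$\kappa G$. Let $b_\kappa\dfn\lim_k(\kappa G)^k(\beta)$. This vector is
nondecreasing in $\kappa$, and $b_1=b$. We put
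$b_-\dfn\lim_{\kappa\uparrow1}b_\kappa$. Our main result is the following.

\begin{theorem}
  \label{thm:exact}
  Let Assumption~\ref{ass} hold and let $G(\beta)\prec\beta$.
  \begin{enumerate}[(a)]
  \item Exact transient bounds. Let $k\ge1$ be an integer and $k-1<s<k$.
    As $\tb\to\infty$, the set $\{x(s\tb):x\in\Sol(\tb)\}$ converges in
    Hausdorff distance to $\Xs(G^{k-1}(\beta))$. In particular,
    \[
      \lim_{\tb\to\infty}\ \sup_{x\in\Sol(\tb)}|x(s\tb)|=G^k(\beta).
    \]
  \item Periodic solutions. If $0<\kappa<1$, $b_\kappa\ne0$ and
    \begin{equation}
      \label{eq:threshold}
      \tb\ge\frac n\lambda\log\frac{3C\chi(b_\kappa)}{1-\kappa},
    \end{equation}
    then $\Sol(\tb)$ contains a periodic solution with
    $\max_t|x(t)|\cge b_\kappa$.
  \item Two-sided ultimate bounds. There is $c>0$ such that, for all
    sufficiently large $\tb$,
    \begin{equation}
      \label{eq:sandwich}
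      b_{\kappa(\tb)}\cle u(\tb)\cle b,\qquad
      \kappa(\tb)\dfn1-ce^{-\lambda\tb/n}.
    \end{equation}
  \item Minimality. If $b_-=b$, then $\lim_{\tb\to\infty}u(\tb)=b$, and
    $\Xs(b)$ is the smallest closed set that attracts every
    $x\in\Sol(\tb)$ for every $\tb$.
  \item Genericity. Keep $\beta$ fixed and replace $\delta$ by
    $\mu\delta$, where $\mu>0$ and $\mu G(\beta)\prec\beta$. Then $b_-=b$
    for all but at most countably many $\mu$.
  \end{enumerate}
\end{theorem}

Part~(a) gives the iterates a dynamical meaning: for large delay,
$G^k(\beta)$ is the worst-case amplitude inside the $k$-th delay
interval. Parts~(b) and~(c) need no positivity of the system and no
convexity or smoothness of $\delta$. By part~(d), when $b_-=b$, no method
can produce a delay-independent ultimate bound for these solutions that
is smaller than $b$ in even one component.

The factor $n$ in \eqref{eq:threshold} appears because every delay
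interval has to contain a peak of each state component. The next result
shows that this cost is unavoidable in general.

\begin{prop}
  \label{prop:sharp}
  Let $N=n\ge2$, $\eta>0$, $A_i=-\id$, $H_i=e_i$ and
  \[
    \delta_i(\theta)=(1+\eta)\min\{1,\theta_1,\dots,\theta_n\}.
  \]
  If $\tb\ge n\log(3+3/\eta)$, there is a periodic solution with
  $\max_t|x(t)|\cge\one$. If $2(\tb+3)\eta<e^{-\tb/n}$, every solution
  tends to zero.
\end{prop}

The first condition is \eqref{eq:threshold} with $C=\lambda=1$ and
$\kappa=1/(1+\eta)$. Both thresholds equal $(n+o(1))\log(1/\eta)$ as
$\eta\to0$. Hence $n$ cannot be replaced in \eqref{eq:threshold} by any
smaller number.

\begin{rem}
  The exceptional scalings cannot be eliminated by any formula that uses
  only $G$ and $\beta$. Take $\eta=0$ above and $\beta=2\cdot\one$. Then
  $G(\theta)=\min\{1,\theta_1,\dots,\theta_n\}\one$, $b=\one$ and $b_-=0$.
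  The solutions are also solutions for every $\eta>0$, so $u(\tb)=0$ for
  all $\tb$. The non-switching system $\dot x=-x+\one w$ with the same
  perturbation bound has the same $G$. It has the constant solution
  $\one$, so $u(\tb)=\one$ for all $\tb$.
\end{rem}

\subsection{Special case: Affine perturbation bounds}
\label{sec:affine}

Let $\delta_i(\theta)=F_i\theta+\bar w_i$ with $F_i\cge0$ and
$\bar w_i\cge0$, or $\delta(\theta)=F\theta+\bar w$ in stacked form.
Define
\[
  G_0(\theta)\dfn\Gamma(F\theta),\qquad
  \varrho\dfn\inf\{r>0: G_0(v)\cle rv\text{ for some }v\succ0\}.
\]
This is the Collatz--Wielandt number of $G_0$ \cite{LN}. Let $U(\tb)$ be
the supremum of $\limsup_{t\to\infty}|x(t)|$ over \emph{all} solutions.
Its entries may be infinite.

\begin{theorem}
  \label{thm:affine}
  Let Assumption~\ref{ass} hold and let $\delta$ be affine as above.
  \begin{enumerate}[(a)]
  \item $\varrho<1$ if and only if $G(\beta)\prec\beta$ for some
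    $\beta\cge0$.
  \item Smallest global bounds. If $\varrho<1$, then $G$ has a unique
    fixed point $b$, and there is $c>0$ such that
    \[
      b-ce^{-\lambda\tb/n}\one\cle U(\tb)\cle b
      \qquad\text{for all }\tb\ge0 .
    \]
    The set $\Xs(b)$ is invariant in the sense of
    Theorem~\ref{thm:upper}(d), and is the smallest closed set that
    attracts all solutions for all $\tb$.
  \item If $\varrho>1$, then $\|U(\tb)\|=\infty$ for every sufficiently
    large $\tb$.
  \item Practical stability. If $\bar w\succ0$, then
    $\sup_{\tb\ge0}\|U(\tb)\|<\infty$ if and only if $\varrho<1$.
  \item Non-switching systems. If $N=1$ and
    $K\dfn\int_0^\infty|e^{A_1t}H_1|\,dt$, then $\varrho$ is the spectral
    radius of $KF$. If it is less than $1$, then $b=(\id-KF)^{-1}K\bar w$.
  \end{enumerate}
\end{theorem}

The number $\varrho$ replaces the spectral radius in the sufficient
condition for practical stability of \cite{HS13}. The only case that
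Theorem~\ref{thm:affine} leaves undecided is $\varrho=1$ with a zero
entry in $\bar w$. The test in part~(e) is the continuous-time
counterpart of that of \cite{KP}. If $A_1$ is Metzler and $H_1\cge0$,
then $K=-A_1^{-1}H_1$, and $b$ takes the form familiar from positive
systems \cite{NPT}.

\subsection{Computation by linear programming}
\label{sec:lp}

A \emph{lifting} consists of a matrix $W\in\R^{m\times n}$, whose first
$n$ rows form the identity, and matrices $\Lambda_i\in\R^{m\times m}$ with
$WA_i=\Lambda_iW$. Given $d$, consider the linear inequalities
\begin{equation}
  \label{eq:LP}
  z\cge0,\qquad \Met(\Lambda_i)z+|WH_i|d_i\cle0,\quad i=1,\dots,N.
\end{equation}

We construct a lifting for each $h\in(0,1]$ with $h\max_i\|A_i\|\le1/2$.
The rows $p_1,\dots,p_m$ of $W$ are all the row vectors with $\|p\|_1=1$
whose entries are integer multiples of $1/\lceil n/h^2\rceil$, with
$p_j=e_j'$ for $j\le n$. Then $m=O(h^{-2(n-1)})$ for fixed $n$, and every
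row vector of unit $1$-norm is within $h^2$ of a row of $W$ in that norm.
For each $l$ and $i$ we can therefore write
\begin{equation}
  \label{eq:round}
  p_l(\id+hA_i)=a\,p_q+\sum_{j=1}^n r_jp_j,\qquad
  a=\|p_l(\id+hA_i)\|_1,\quad \|r\|_1\le2h^2,
\end{equation}
for some index $q$. These coefficients form row $l$ of a matrix $B_i$
with $W(\id+hA_i)=B_iW$. We set $\Lambda_i=(B_i-\id)/h$ and call the
result the \emph{$h$-lifting}.

\begin{theorem}
  \label{thm:lp}
  Let Assumption~\ref{ass} hold.
  \begin{enumerate}[(a)]
  \item Certificates. For any lifting and any $z$ satisfying
    \eqref{eq:LP}, the polytope $\{x:|Wx|\cle z\}$ is invariant for
    $d$-trajectories and contains $\Rs(d)$. Hence
    $\Gamma(d)\cle(z_1,\dots,z_n)'$. If \eqref{eq:LP} is feasible, it has
    a least solution $Z(d)$, obtained by minimizing $\one'z$.
  \item Accuracy. There are $c,h_0>0$ such that, for the $h$-lifting with
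    $h\le h_0$, \eqref{eq:LP} is feasible for all $d$ and
    \[
      0\le Z_l(d)-\max_{x\in\Rs(d)}|p_lx|\le ch\|d\|,\qquad l=1,\dots,m.
    \]
  \item Convergence. Let $G^{(h)}(\theta)$ consist of the first $n$
    entries of $Z(\delta(\theta))$ for the $h$-lifting. If
    $G(\beta)\prec\beta$, then $G^{(h)}(\beta)\prec\beta$ for all small
    $h$. The iterates of $G^{(h)}$ from $\beta$ then decrease to a vector
    $b^{(h)}\cge b$, and $b^{(h)}\to b$ as $h\to0$.
  \end{enumerate}
\end{theorem}

Two changes to the method of \cite{HS13} are thus enough to reach $b$:
the square matrix $V^{-1}$ becomes rectangular, and each subsystem keeps
its own inequality. The $h$-lifting involves no search and requires no
knowledge of $C$, $\lambda$ or $\delta$. Its size is exponential in $n$,
but part~(a) also applies to small liftings chosen for a specific system.

\section{Examples}
\label{sec:examples}

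\subsection{The example of Haimovich and Seron}

The system in Section~4 of the arXiv version of \cite{HS13} has
\begin{align*}
  A_1&=\begin{bmatrix}-6.91&1.92&4.4\\1.32&-1.54&-1.41\\
    4.47&-3.02&-5.43\end{bmatrix},&
  H_1&=\begin{bmatrix}0\\.02\\0\end{bmatrix},\\
  A_2&=\begin{bmatrix}-9.27&-.19&7.15\\2.02&-1.38&-1.94\\
    6.84&-4.28&-6.64\end{bmatrix},&
  H_2&=\begin{bmatrix}.01&-.05\\.01&0\\.02&.03\end{bmatrix}.
\end{align*}
The monotone bounds used there are
$\delta_1(\theta)=\sin(\min\{\theta_3,\pi/2\})$ and
$\delta_2(\theta)=(1+\vartheta e^{-2\vartheta},\,5\theta_3+1)'$, where
$\vartheta=\min\{\theta_1,1/2\}$. They are dominated by the affine bounds
$\tilde\delta_1=1$ and $\tilde\delta_2=(1.2,\,5\theta_3+1)'$. For
$\beta=1.3\cdot\one$, the latter give $d_1=1$ and $d_2=(1.2,7.5)'$.

Define $y=Wx$ by $y_j=x_j$ for $j\le3$ and
\[
  y_4=.296x_3-x_2,\quad y_5=x_1+1.12x_3,\quad y_6=y_5+2y_4,\quad
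  y_7=7y_4-y_5,
\]
and take $z=(1.02,\,.41,\,1.29,\,.765,\,2.41,\,3.87,\,3.11)'$. The table
lists $\dot y=\Lambda_iy+WH_iw$ with exact coefficients. Its last column
is $\Met(\Lambda_i)z+|WH_i|d_i$, rounded to four decimals.
\[
\begin{array}{c|c|l|r}
i&l&\dot y_l&\text{residual}\\\hline
1&1&-11.346y_1-.17y_4+4.186y_5-.25y_7&-.5771\\
 &2&-10.78y_2-.15336y_3-1.32y_7+.02w&-.0968\\
 &3&-11.33032y_3+3.02y_4+4.47y_5&-1.5331\\
 &4&-.64608y_4-.00953472y_3+.00312y_5-.02w&-.4544\\
 &5&-1.9036y_5+.0175616y_3+1.4624y_4&-3.4463\\
 &6&-1.89736y_6-.00150784y_3+3.96496y_4-.04w&-4.2676\\
 &7&-1.92544y_7-.08430464y_3+7.49312y_4-.14w&-.0071\\\hline
2&1&-15.6y_1+.00416y_3+.19y_4+6.33y_5+.01w_1-.05w_2&-.1190\\
 &2&-15.52y_2-.01696y_3-2.02y_7+.01w_1&-.0471\\
 &3&-15.56768y_3+4.28y_4+6.84y_5+.02w_1+.03w_2&-.0747\\
 &4&-.11312y_4+.00284672y_3+.00464y_5-.00408w_1+.00888w_2&-.0002\\
 &5&-4.101y_5+.0403584y_3+2.4918y_6+.0324w_1-.0164w_2&-.0262\\
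 &6&-1.59992y_6+.04605184y_3+7.9572y_4+.02424w_1+.00136w_2&-.0057\\
 &7&-1.64168y_7-.02043136y_3+5.71632y_4-.06096w_1+.07856w_2&-.0439
\end{array}
\]
Assumption~\ref{ass} holds because a suitable $V$ is given in
\cite{HS13}. By Theorem~\ref{thm:lp}(a), the gain map $\tilde G$ of
$\tilde\delta$ satisfies $\tilde G(\beta)\cle(1.02,.41,1.29)'\prec\beta$.
Theorem~\ref{thm:affine}(a)--(b) then gives
\[
  \limsup_{t\to\infty}|x(t)|\cle(1.02,\ 0.41,\ 1.29)'
\]
for every initial condition and every delay. The best bounds reported in
\cite{HS13} are $(1.96,1.82,2.51)'$ with delay and $(1.96,0.7926,2.51)'$
without delay.

For a lower bound, take $\sigma=2$ and $w=(-1.18,5.7)'$. The equilibrium
$-A_2^{-1}H_2w\approx(.7008,-.3069,.9419)'$ satisfies \eqref{eq:pert}.
Hence no global ultimate bound for $\delta$ can have an entry below the
corresponding one of $(0.70,0.30,0.94)'$.

\subsection{A system with no Metzler comparison}
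\label{sec:rot}

Let $n=3$ and $J_kx=e_k\times x$. Consider the six subsystems with
matrices $A=-\frac12\id\pm J_k$ and $H=e_k$, $k=1,2,3$, and a common scalar
perturbation bound $\delta_0$. The function $x'x$ is a common quadratic
Lyapunov function, so Assumption~\ref{ass} holds.

We claim that there are no invertible $V\in\C^{3\times3}$ and $v\succ0$
with $\Met(V^{-1}A_iV)v\prec0$ for all $i$. Otherwise, after scaling the
columns of $V$, we may take $v=\one$. Put $E_k=V^{-1}J_kV$. Adding the
inequalities for the two signs gives $\sum_{l\ne j}|(E_k)_{jl}|<1/2$ for
all $j,k$. Since $E_3=E_1E_2-E_2E_1$,
\[
  |(E_3)_{jj}|\le\sum_{l\ne j}
  \big(|(E_1)_{jl}||(E_2)_{lj}|+|(E_2)_{jl}||(E_1)_{lj}|\big)<\tfrac12 .
\]
Thus $\|E_3\|<1$, although $E_3$ has an eigenvalue of modulus $1$. This
proves the claim.

A Hurwitz Metzler matrix $\Lambda$ has $\Lambda v\prec0$ for some
$v\succ0$. Consequently, neither Theorem~\ref{thm:HS} nor the criterion
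of \cite[Theorem~1]{SN} applies, in any coordinates. This also confirms
that the class in \cite{HS13} is strictly smaller than the quadratically
stable class, a fact supported there by numerical search.

Our bounds are explicit. The Euclidean norm satisfies
$\frac{d}{dt}\|x\|_2\le-\frac12\|x\|_2+|w|$, and $2we_k$ is an equilibrium
for constant $w$. Therefore $G(\theta)=2\delta_0(\theta)\one$. If
$\delta_0(\theta)=f'\theta+\bar w_0$ with $f\cge0$ and $\bar w_0>0$, then a
delay-independent global ultimate bound exists if and only if
$\varrho=2f'\one<1$. The smallest one is $2\bar w_0\one/(1-\varrho)$.

\section{Conclusions}
\label{sec:conc}

For an exponentially stable switching system with continuous monotone
perturbation bounds, the condition $G(\beta)\prec\beta$ yields transient
bounds that are exact in the large-delay limit. It also yields an
ultimate bound that is the smallest delay-independent one, generically
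in the nonlinear case and always in the affine case. No Metzler
structure is needed, and linear programs approximate the bounds from
above. For a prescribed short delay, $b$ remains valid but need not be
the smallest bound. Determining $u(\tb)$ in that regime, and constructing
small liftings systematically, are natural next steps.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:R}}

a) Variation of constants gives $\|x(t)\|\le L\|d\|$ for $d$-trajectories
from the origin. Symmetry, homogeneity and monotonicity follow from
linearity and the definition. Subadditivity follows from
\eqref{eq:Gamma}.

b) By concatenation of inputs, the set of points reached from the origin
is invariant for $d$-trajectories. By continuous dependence on the
initial state, so is its closure. Now compare $x$ with the trajectory
that has the same $(\sigma,w)$ and starts at a point of $\Rs(d)$ nearest
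to $x(0)$.

c) If $|w|\cle d_\sigma$, clipping the entries of $w$ to the bound
$\tilde d_\sigma$ changes them by at most $\|d-\tilde d\|$. It therefore
changes the trajectory from the origin by at most $L\|d-\tilde d\|$. The
same holds with $d$ and $\tilde d$ exchanged.

d) Choose a $d$-trajectory $\hat x$ from the origin and a time $T_1$ with
$\|\hat x(T_1)-y\|\le Ce^{-\lambda T}r$. By first resting at the origin,
we may assume $T_1\ge T$. Use the input of $\hat x$ on $[T_1-T,T_1)$,
shifted to $[0,T)$. Since $\|x(0)-\hat x(T_1-T)\|\le2r$, we obtain
$\|x(T)-\hat x(T_1)\|\le2Ce^{-\lambda T}r$.\qed

\subsection{Preliminary lemmas}

The first lemma is the usual comparison argument (cf.\ \cite{HS10,BM}).
The second constructs solutions that keep their own perturbation
admissible.

\begin{lem}
  \label{lem:comp}
  Let $W\in\C^{m\times n}$, $WA_i=\Lambda_iW$ and $z\cge0$. Suppose that
  $\Met(\Lambda_i)z+|WH_iw|\cle0$ for all $i$ and all $|w|\cle d_i$. Then
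  $\{x:|Wx|\cle z\}$ is invariant for $d$-trajectories and contains
  $\Rs(d)$.
\end{lem}
\begin{proof}
  For $y=Wx$ we have, almost everywhere,
  \begin{equation}
    \label{eq:abs}
    \tfrac{d}{dt}|y|\cle\Met(\Lambda_\sigma)|y|+|WH_\sigma w| .
  \end{equation}
  Hence $\frac d{dt}(|y|-z)\cle\Met(\Lambda_\sigma)(|y|-z)$. Since
  $e^{\Met(\Lambda_i)t}\cge0$ for $t\ge0$, the inequality $|y|\cle z$ is
  preserved on each interval where $\sigma$ is constant. The set is
  closed and contains $0$, so it contains $\Rs(d)$.
\end{proof}

\begin{lem}
  \label{lem:per}
  Let Assumption~\ref{ass} hold. Let $0<\kappa<1$ and let $\xi\cge0$ be
  nonzero with $\xi\cle\kappa G(\xi)$. Let $T>0$ satisfy
  $3Ce^{-\lambda T}\chi(G(\xi))\le1-\kappa$.
  \begin{enumerate}[(i)]
  \item If $\tb\ge nT$, there is a periodic solution with values in
    $\Xs(\xi)$ and $\max_t|x(t)|\cge\xi$.
  \item If $\tb\ge(n+1)T$, it can be chosen to pass within
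    $3Ce^{-\lambda T}\|G(\xi)\|$ of any prescribed point of $\Xs(\xi)$.
  \end{enumerate}
\end{lem}
\begin{proof}
  For $j=1,\dots,n$, choose $y^j\in\Xs(\xi)$ with $|y^j_j|=G_j(\xi)$. In
  case~(i) let $q=n$. In case~(ii) let $q=n+1$, and let $y^{n+1}$ be the
  prescribed point. Concatenate the $q$ inputs that
  Lemma~\ref{lem:R}d) provides for these targets, with $d=\delta(\xi)$ and
  $r=\|G(\xi)\|$.

  The resulting affine map $x(0)\mapsto x(qT)$ takes the compact set
  $\Xs(\xi)$ into itself. Its Lipschitz constant is at most
  $Ce^{-\lambda qT}<1$, so it has a fixed point there. Periodic extension
  to $\R$ gives a $qT$-periodic $\delta(\xi)$-trajectory in $\Xs(\xi)$, with
  $\|x(jT)-y^j\|\le3Ce^{-\lambda T}r$ for $j=1,\dots,q$. If $j\le n$ and
  $G_j(\xi)>0$, then
  \[
    |x_j(jT)|\ge G_j(\xi)-(1-\kappa)\frac{\|G(\xi)\|}{\chi(G(\xi))}
    \ge\kappa G_j(\xi)\ge\xi_j .
  \]
  If $G_j(\xi)=0$, then $\xi_j=0$. Every interval of length $\tb$ contains
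  a full period, so $\theta(t)\cge\xi$ for all $t$. Hence
  $|w(t)|\cle\delta_{\sigma(t)}(\xi)\cle\delta_{\sigma(t)}(\theta(t))$, and
  $x$ is a solution.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

(a) By monotonicity, $G^k(\beta)$ is nonincreasing. It is nonnegative,
and its limit is a fixed point by continuity. If $\theta\cle\beta$ and
$\theta\cle G(\theta)$, then $\theta\cle G^k(\theta)\cle G^k(\beta)$ for all
$k$.

(b) We have $|x(0)|\prec\beta$. Suppose that $|x(t)|\prec\beta$ first fails
at a time $t_c$. On $[0,t_c]$ we have $\theta(t)\cle\beta$, so $x$ is a
$\delta(\beta)$-trajectory there. Then $x(0)\in\Omega(\beta)$ gives
$|x(t_c)|\prec\beta$, a contradiction. This proves the first assertion.

The bound on $|x(t)|$ follows from the distance estimate, which we prove
by induction on $k$. For $k=1$, use Lemma~\ref{lem:R}b) and
$\dist(x(0),\Xs(\beta))\le\|\beta\|$. Assume the assertion for $k$ and let
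$\epsilon>0$. Choose $\epsilon_1>0$ such that, for
$\xi=G^k(\beta)+\epsilon_1\one$, the sets $\Xs(\xi)$ and $\Xs(G^k(\beta))$
are within Hausdorff distance $\epsilon/2$. Let $T_1$ correspond to $k$
and $\epsilon_1$. For $t\ge k\tb+T_1$ we have $\theta(t)\cle\xi$, so $x$ is a
$\delta(\xi)$-trajectory from that time on. Choose $T_2\ge0$ with
$Ce^{-\lambda T_2}\|\beta\|\le\epsilon/2$. By Lemma~\ref{lem:R}b), the
assertion for $k+1$ holds with $T=T_1+T_2$.

(c) This follows from (b), because $\Xs(G^k(\beta))\to\Xs(b)$ and $G(b)=b$.

(d) Choose $\ell,r_0>0$ with $\delta(b+r\one)\cle\delta(b)+\ell r\one$ for
$0\le r\le r_0$. Put $g(t)=\max_{0\le s\le t}\dist(x(s),\Xs(b))$. Then $g$
is continuous, $g(0)=0$ and $\theta(t)\cle b+g(t)\one$. As long as
$g(t)\le r_0$, clipping $w(t)$ to the bound $\delta_{\sigma(t)}(b)$ changes
it by at most $\ell g(t)$. The trajectory from $x(0)$ with the clipped
input stays in $\Xs(b)$. Therefore
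$g(t)\le\lambda L\ell\int_0^tg(s)\,ds$, and Gronwall's inequality gives
$g(t)=0$. In particular $g$ never reaches $r_0$, so it vanishes for all
$t\ge0$.\qed

\subsection{Proof of Corollary~\ref{cor:comp}}

Take $W=V^{-1}$. With $w=0$, \eqref{eq:abs} gives
$|Wx(t)|\cle e^{\Lambda(t-s)}|Wx(s)|$, so Assumption~\ref{ass} holds.
Recall that $-\Lambda^{-1}\cge0$. Since $\Lambda T_V(z)+\psi(z)=0$,
Lemma~\ref{lem:comp} yields, for every $z\cge0$,
\begin{equation}
  \label{eq:dom}
  \Xs(|V|z)\subset\{x:|V^{-1}x|\cle T_V(z)\},\qquad
  G(|V|z)\cle|V|T_V(z).
\end{equation}
We have $T_V(\zeta)+\gamma\cle\zeta_\gamma\prec\zeta$, and $|V|$ has no zero
row. Thus $G(\beta)\cle|V|\zeta_\gamma\prec\beta$.

Also $\Lambda\zeta_\gamma+\psi(\zeta)\cle0$, so
$\{x:|V^{-1}x|\cle\zeta_\gamma\}$ is invariant for
$\delta(\beta)$-trajectories and lies in $\Omega(\beta)$. The solutions in
question therefore belong to $\Sol(\tb)$. They stay in this set by
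Theorem~\ref{thm:upper}(b). Iterating \eqref{eq:dom} gives
$G^k(\beta)\cle|V|T_V^k(\zeta)$, and hence $b\cle|V|b_V$. The last inclusion
is \eqref{eq:dom} at $z=b_V=T_V(b_V)$, combined with the monotonicity of
$\Xs$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}

(a) Fix $\epsilon>0$. Since $s>k-1$, Theorem~\ref{thm:upper}(b) shows that
all the points $x(s\tb)$ are within $\epsilon$ of $\Xs(G^{k-1}(\beta))$ when
$\tb$ is large.

For the converse, put $\xi^0=\beta$ and
$\xi^l=\max\{G(\xi^{l-1})-\epsilon\one,0\}$. Then $\xi^l\cle\beta$, and
$\xi^l\to G^l(\beta)$ as $\epsilon\to0$. Choose $T>0$ with
$3Ce^{-\lambda T}\|\beta\|\le\epsilon$. Let $P=\tb-nT-1$ and
\[
  I_0=\{-1\},\qquad I_l=[lP,\,lP+nT]\quad(1\le l<k),\qquad
  I_k=[s\tb-T,\,s\tb].
\]
For large $\tb$, these sets are disjoint and in increasing order, and
$I_1,\dots,I_k\subset(0,\infty)$. Moreover,
\begin{equation}
  \label{eq:window}
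  I_{l-1}\subset[t-\tb,t]\qquad\text{for all }t\in I_l,\ 1\le l\le k.
\end{equation}
For $l<k$ this follows from $lP+nT-\tb=(l-1)P-1$. For $l=k$ it follows
from $(s-1)\tb\le(k-1)P-1$, which holds for large $\tb$ because $s<k$.

Take the initial function $x(t)=\min\{-t,1\}\beta$, and define the input
using Lemma~\ref{lem:R}d) with $r=\|\beta\|$. On $I_l$, for $1\le l<k$, use
$d=\delta(\xi^{l-1})$ and aim successively at $n$ points of
$\Xs(\xi^{l-1})$ that maximize $|x_1|,\dots,|x_n|$. On $I_k$, use
$d=\delta(\xi^{k-1})$ and aim at an arbitrary $y\in\Xs(\xi^{k-1})$.
Elsewhere put $w=0$ and $\sigma=1$.

This is a $\delta(\beta)$-trajectory from the origin, so
$\|x(t)\|\le\|\beta\|$ and the lemma applies at every stage. Hence
$\max_{I_l}|x|\cge\xi^l$ for $0\le l<k$, and $\|x(s\tb)-y\|\le\epsilon$. By
\eqref{eq:window}, $\theta\cge\xi^{l-1}$ on $I_l$, so the input satisfies
\eqref{eq:pert} and $x\in\Sol(\tb)$. The required size of $\tb$ does not
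depend on $y$. Since $\Xs(\xi^{k-1})\to\Xs(G^{k-1}(\beta))$ as
$\epsilon\to0$, part~(a) follows.

(b) We have $b_\kappa=\kappa G(b_\kappa)$, so
$\chi(G(b_\kappa))=\chi(b_\kappa)$. Apply Lemma~\ref{lem:per}(i) with
$\xi=b_\kappa$ and $T=\tb/n$. The solution takes values in
$\Xs(b_\kappa)\subset\Xs(\beta)$, so it belongs to $\Sol(\tb)$ by
\eqref{eq:Omega}.

(c) The upper bound is Theorem~\ref{thm:upper}(c). If $b_-=0$, the lower
bound is trivial. Otherwise, since $b_\kappa$ increases to $b_-$, the two
vectors have the same zero entries for $\kappa<1$ close to $1$, and
$\chi(b_\kappa)\to\chi(b_-)$. With $c=6C\chi(b_-)$, condition
\eqref{eq:threshold} therefore holds for $\kappa=\kappa(\tb)$ and all large
$\tb$.

(d) The limit follows from \eqref{eq:sandwich}, and $\Xs(b)$ is
attracting by Theorem~\ref{thm:upper}(c). Let $Y$ be any closed set with
the stated attraction property. It contains the orbit of every periodic
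solution in every $\Sol(\tb)$, including the zero solution. If $b=0$, then
$\Xs(b)=\{0\}\subset Y$. Otherwise $b_\kappa\ne0$ for $\kappa<1$ close to
$1$. Lemma~\ref{lem:per}(ii) with $T\to\infty$ gives
$\Xs(b_\kappa)\subset Y$. Letting $\kappa\uparrow1$ and using
Lemma~\ref{lem:R}c) gives $\Xs(b)\subset Y$.

(e) Each entry of $\mu\mapsto\lim_k(\mu G)^k(\beta)$ is nondecreasing, and
so has at most countably many discontinuities. The equality $b_-=b$ for
the bound $\mu\delta$ is left continuity at $\mu$.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Here $C=\lambda=1$ and $G(\theta)=\delta_1(\theta)\one$. For
$\beta=(2+\eta)\one$ and $\kappa=1/(1+\eta)$ we get $b_\kappa=\one$. The
first assertion is thus Theorem~\ref{thm:exact}(b).

For the second, put $a=(\tb+3)\eta$. Then $2\eta<a$ and
$2a<e^{-\tb/n}\le1$. Let $x$ be a solution and
$M=\limsup_{t\to\infty}\min\{1,\theta_1(t),\dots,\theta_n(t)\}$. If $M=0$,
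the bound on $w$ tends to zero, and so does $x$. Suppose that $M>0$. We
will find $n+1$ well-separated peaks in one delay interval.

Put $M_1=(1+2\eta)M$. Since $\frac d{dt}\|x\|_1\le-\|x\|_1+|w|$, there is
$t_0$ after which $|w|\le M_1$ and $\|x\|_1\le M_1$. Define
\[
  g_l(t)=1-\frac{|x_l(t)|}{M_1},\qquad
  \bar g(t)=\max_l\ \min_{t-\tb\le s\le t}g_l(s)
  =1-\frac{\min_l\theta_l(t)}{M_1}.
\]
For $t\ge t_0+\tb$ we have $\bar g\ge0$ and $g_k+g_l\ge1$ whenever $k\ne l$.
Almost everywhere, $\dot g_l\ge1-g_l-|w|/M_1$ and
$|w|/M_1\le\min\{1,(1+\eta)(1-\bar g)\}$. Therefore
\begin{equation}
  \label{eq:g}
  \dot g_l\ge-g_l,\qquad \dot g_l\ge-g_l+\bar g-\eta .
\end{equation}
Call $t\ge t_0+\tb$ an \emph{$l$-peak} if $g_l(t)\le a$. If $t$ is a
$k$-peak and $\tilde t\ge t$ is an $l$-peak with $l\ne k$, the first
inequality in \eqref{eq:g} gives $a\ge e^{-(\tilde t-t)}(1-a)$. Hence
\begin{equation}
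  \label{eq:gap}
  \tilde t-t\ge\log\frac1{2a}>\frac{\tb}{n}.
\end{equation}

Since $\liminf\bar g\le1-M/M_1<2\eta$, there is $t_*\ge t_0+3\tb$ with
$\bar g(t_*)\le2\eta$. As $n\ge2$, there are indices $k\ne j$ and times
$r<t_1$ in $[t_*-\tb,t_*]$ with $g_k(r)\le2\eta$ and $g_j(t_1)\le2\eta$. In
particular $g_j(r)\ge1-2\eta>a$.

The function $f(t)=\min_{[r,t]}g_j$ is absolutely continuous and
nonincreasing. It equals $a$ at some $t_2\in(r,t_1)$. It then decreases by
at least $a-2\eta=(\tb+1)\eta$ on $[t_2,t_1]$, an interval of length at
most $\tb$. Thus $\dot f<-\eta$ on a subset of positive measure. Choose
$s\in(t_2,t_1)$ in this subset such that $g_j$ is differentiable at $s$
and \eqref{eq:g} holds there. Then $f(s)=g_j(s)$, since otherwise $f$
would be locally constant. As $g_j-f\ge0$ vanishes at $s$, also
$\dot g_j(s)=\dot f(s)$. The second inequality in \eqref{eq:g} yields
\[
  \bar g(s)<f(s)\le a .
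\]
So for each $l$ there is $s_l\in[s-\tb,s]$ with $g_l(s_l)<f(s)$. By the
definition of $f$, necessarily $s_j<r$.

The interval $[s-\tb,s]$ now contains the two $j$-peaks $s_j$ and $s$, the
$k$-peak $r$ between them, and an $l$-peak $s_l$ for each $l\ne j,k$. When
these $n+1$ peaks are ordered in time, consecutive ones have different
indices. By \eqref{eq:gap} they span more than $\tb$, a
contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:affine}}

Monotonicity and subadditivity of $\Gamma$ give
\begin{equation}
  \label{eq:G0}
  G_0(\theta)\cle G(\theta)\cle G_0(\theta)+\Gamma(\bar w),\qquad
  |G(\theta)-G(\tilde\theta)|\cle G_0(|\theta-\tilde\theta|).
\end{equation}

(a) If $G(\beta)\prec\beta$, then $\beta\succ0$ and $G_0(\beta)\prec\beta$, so
$\varrho<1$. Conversely, let $G_0(v)\cle rv$ with $v\succ0$ and $r<1$. For
$s>0$,
\begin{equation}
  \label{eq:margin}
  sv-G(sv)\cge(1-r)sv-\Gamma(\bar w),
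\end{equation}
and the right-hand side is positive for large $s$.

(b) Take $v$ and $r$ as above. By \eqref{eq:G0}, $G$ is an $r$-contraction
of $\R^n_{+0}$ in the norm $\|\theta\|_v=\max_j|\theta_j|/v_j$. It thus has a
unique fixed point $b$. By \eqref{eq:Omega} and \eqref{eq:margin}, any
given solution belongs to $\Sol(\tb)$ for $\beta=sv$ with $s$ large enough.
Theorem~\ref{thm:upper} gives $U(\tb)\cle b$, attraction to $\Xs(b)$, and
invariance.

Now fix one such $\beta$. From
$b-b_\kappa=(1-\kappa)b+\kappa[G(b)-G(b_\kappa)]$ we obtain
\[
  \|b-b_\kappa\|_v\le\frac{1-\kappa}{1-r}\,\|b\|_v .
\]
Hence $b_-=b$, and minimality follows from Theorem~\ref{thm:exact}(d).
Since $U\cge u$, \eqref{eq:sandwich} gives the lower bound for large $\tb$.
Increasing $c$ extends it to all $\tb\ge0$.

(c) We first find a nonzero $v\cge0$ with $G_0(v)\cge\varrho v$, by a
standard argument (cf.\ \cite{LN}). For $\epsilon>0$, apply Brouwer's
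theorem to $v\mapsto(G_0(v)+\epsilon\one)/\|G_0(v)+\epsilon\one\|_1$ on the
unit simplex. This gives $v_\epsilon\succ0$ and $r_\epsilon>0$ with
$G_0(v_\epsilon)+\epsilon\one=r_\epsilon v_\epsilon$. By definition,
$r_\epsilon\ge\varrho$. Any limit point $v$ as $\epsilon\to0$ has the
required property.

If $\varrho>1$, apply Lemma~\ref{lem:per}(i) to the perturbation bound
$F\theta$, with $\xi=v$ and $\kappa=1/\varrho$. For all large $\tb$ it gives
a nonzero periodic solution. Every multiple of it is a solution for the
bound $F\theta$, and hence for $F\theta+\bar w$. Thus $\|U(\tb)\|=\infty$.

(d) Sufficiency follows from (b). Suppose that $\varrho\ge1$, take $v$ as
in (c), and let $s>0$. Since $\bar w\succ0$, there is $\kappa\in(0,1)$ with
$\kappa\delta(sv)\cge sFv$. Then $\kappa G(sv)\cge sG_0(v)\cge sv$. By
Lemma~\ref{lem:per}(i), $U(\tb)\cge sv$ for large $\tb$. As $s$ is
arbitrary, $U$ is unbounded.

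(e) For $N=1$, \eqref{eq:Gamma} reads $\Gamma(d)=Kd$. Hence
$G(\theta)=KF\theta+K\bar w$. The Collatz--Wielandt formula for
nonnegative matrices identifies $\varrho$, and the expression for $b$
follows.\qed

\subsection{Proof of Theorem~\ref{thm:lp}}

(a) The assertions on the polytope follow from Lemma~\ref{lem:comp}. Let
$z$ and $\tilde z$ satisfy \eqref{eq:LP}, and put $y=\min\{z,\tilde z\}$. If
$y_l=z_l$, then $[\Met(\Lambda_i)y]_l\le[\Met(\Lambda_i)z]_l$, because the
off-diagonal entries are nonnegative. The same holds with $\tilde z$ if
$y_l=\tilde z_l$. So $y$ satisfies \eqref{eq:LP}. A minimizer of $\one'z$
exists on the nonempty closed feasible set, and it must therefore be the
least solution.

(b) The lower bound follows from (a) once feasibility is known. Below,
$c_1,c_2,c_3$ are constants independent of $h$, $d$, $l$ and $i$. For a row
vector $p$, define
\[
  S(p)=\max_{x\in\Rs(d)}px,\qquad
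  \nu(p)=\sup_{\sigma,\,t\ge0}e^{\lambda t}\|p\,\Phi_\sigma(t,0)\|_1 .
\]
Both are seminorms, $S(p)\le L\|d\|\|p\|_1$, and
$\|p\|_1\le\nu(p)\le C\|p\|_1$. Appending an interval of length $h$ in mode
$i$ to a switching signal gives the first inequality below. The
invariance of $\Rs(d)$ gives the second:
\begin{equation}
  \label{eq:dp}
  \nu(pe^{A_ih})\le e^{-\lambda h}\nu(p),\qquad
  S(pe^{A_ih})+\int_0^h|pe^{A_it}H_i|\,d_i\,dt\le S(p).
\end{equation}
For $\|p\|_1=1$, the integral is at least $h|pH_i|d_i-c_1h^2\|d\|$.

Let $f$ be any seminorm with $f\le\alpha\|\cdot\|_1$, and let $\hat f$ be the
vector with entries $f(p_l)$. By \eqref{eq:round},
\[
  [\,|B_i|\hat f\,]_l\le af(p_q)+\alpha\|r\|_1
  \le f\big(p_l(\id+hA_i)\big)+2\alpha\|r\|_1
  \le f(p_le^{A_ih})+c_2\alpha h^2 .
\]
Apply this to $S$ and to $\nu$, and use \eqref{eq:dp} and
$h\Met(\Lambda_i)\cle|B_i|-\id$. For all small $h$ we obtain
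\[
  \Met(\Lambda_i)\hat S+|WH_i|d_i\cle c_3h\|d\|\one,\qquad
  \Met(\Lambda_i)\hat\nu\cle
  \Big(\frac{e^{-\lambda h}-1}{h}+c_2Ch\Big)\one\cle-\frac\lambda2\one .
\]
Hence $z=\hat S+(2c_3/\lambda)h\|d\|\hat\nu$ satisfies \eqref{eq:LP}. Since
$Z(d)\cle z$, the assertion holds with $c=2c_3C/\lambda$.

(c) The feasible set of \eqref{eq:LP} shrinks as $d$ increases, so
$G^{(h)}$ is monotone. By (b),
\[
  G(\theta)\cle G^{(h)}(\theta)\cle G(\theta)+ch\|\delta(\beta)\|\one
  \qquad\text{for }0\cle\theta\cle\beta .
\]
Thus $G^{(h)}(\beta)\prec\beta$ for small $h$. The iterates are then
nonincreasing, and $b\cle b^{(h)}\cle(G^{(h)})^k(\beta)$ for every $k$. For
fixed $k$, uniform convergence and the continuity of $G$ give
$(G^{(h)})^k(\beta)\to G^k(\beta)$ as $h\to0$. Letting $k\to\infty$ shows
that $b^{(h)}\to b$.\qed

\end{document}
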